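# REPETITION IS NOT IDENTIFICATION: NEAR-MINIMAX AUDITS OF THE STRONGEST PROMPT-ONLY CONTROL

Claude

*Autonomous unpublished manuscript*

## Abstract

A gate that inspects an LLM's candidate pool may beat every control that was tried and still lose to the best router that reads only the prompt. We determine, up to logarithmic factors, how accurately that router's value can be measured in the worst case. The audit observes $n$ i.i.d. prompts, $r$ conditionally i.i.d. pools per prompt, and the binary outcomes of $J$ fixed actions on every pool. Actions on the same pool may be arbitrarily dependent. Up to powers of $\log(eJr)$, the minimax error is

$$\frac1{\sqrt n}+\min\left\{\frac1{\sqrt r},\ \frac{J^{1/4}}{\sqrt{r\min\{r,\log n\}}}\right\}.$$

The same rate governs certifying that a gate beats all prompt-only routers. The core result concerns the maximum of $J$ dependent Bernoulli means. Up to the same logarithms, the least worst-case bias from $r$ samples is $\min\{r^{-1/2},J^{1/4}/r\}$. Once $J$ exceeds a constant times $r^5$, no correction reduces the worst-case bias of the sample maximum by more than a constant factor, whatever its variance. The results are information-theoretic, and the improved rates need exponentially many prompts.

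## 1 Introduction

An intervention is only as convincing as the control it beats. In the same-pool audit of Anonymous (2027), a consensus gate gains 1.005 points over direct answering on MedMCQA but trails plurality by .470 points. Beating plurality would not have settled the matter either. Some rule that chooses between the two actions from the question alone might have done better still.

One control settles all such comparisons: the best prompt-only router. Its value also divides that audit's gate budget, for prompt-only gates, into information loss and gate regret. The audit bounds this value for finitely many cells, but ordinary prompts do not recur. The natural remedy is to generate several pools for each prompt. This leads to our question: *how many pools per prompt does it take to measure the strongest control?*

The obvious estimate takes the best empirical action on each prompt. It inherits the winner's curse, with bias up to order $\sqrt{\log J/r}$. Additional prompts do not reduce this bias. For two actions, polynomial correction lowers it to order $1/r$. We show what correction can achieve for every number of actions.

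**Contributions.** We determine the least worst-case bias for a maximum of $J$ dependent Bernoulli means, up to logarithms, under every bound on the estimator's range (Theorem 2). With no range bound, bias $\varepsilon$ takes about $\min\{J^{1/4}/\varepsilon,\varepsilon^{-2}\}$ pools. For large action families the sample maximum is optimal up to a constant. We then derive the minimax resolution of the audit, up to logarithms, jointly in prompts, pools and actions (Theorem 3).

**Relation to prior work.** Anonymous (2027) and Shihab et al. (2026) certify the Bayes frontier of a declared finite signal. The latter note that this permits no conclusion about the full prompt. Chen (2026) distinguishes a routing oracle from the ceiling for a router that commits before decoding. Cakiroglu et al. (2026) examine how much of an estimated oracle gap is sampling noise. We give the limits of every procedure for measuring that ceiling.

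Bias in estimating a largest mean is an old problem (Blumenthal & Cohen, 1968; van Hasselt, 2013). The closest rates concern populations of binomial parameters. Tian et al. (2017) obtain Wasserstein error $1/r$, including a version in fixed dimension. Vinayak et al. (2019) obtain $\max\{1/r,1/\sqrt{r\log n}\}$ in one dimension. These results essentially settle two actions. To our knowledge, the dependence on $J$ was open. Quantum algorithms that estimate all $J$ means (Huggins et al., 2022) yield bias about $\sqrt J/r$ through the polynomial method. We lower the exponent to $1/4$ and prove that it cannot be lowered further.

Several ingredients are established. Polynomial estimators and moment-matched priors follow Lepski et al. (1999) and Cai & Low (2011). Square-root degree reduction goes back to Newman & Rivlin (1976). Sherstov (2018) approximates exponentially weighted sums term by term. Our lower bound composes dual witnesses and then corrects a tiny remainder, a pattern from approximate degree (Bun & Thaler, 2017). What we add is a dimension-free extrapolation of characteristic functions, and a composition that controls the expected maximum and matches every $r$-pool law exactly.

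## 2 Measuring the Strongest Control

### 2.1 Fix the actions, the shared information, and the repeats

A prompt $X$ is drawn from the target law. Given $X$, a run produces a public pool record $W$ and outcomes $Y\in\{0,1\}^J$ for $J\ge2$ frozen actions. Write $P_X$ for the conditional law of $Y$. The audit observes $n$ independent prompts, each with $r$ conditionally i.i.d. runs. We assume nothing about the map $X\mapsto P_X$.

For a law $P$ on $\{0,1\}^J$ with means $\mu_j(P)$, define

$$F(P)=\max_j\mu_j(P),\qquad V^*=\mathbb E\,F(P_X).$$

Thus $V^*$ is the accuracy of the best prompt-only router. A frozen gate chooses an action from $(X,W)$ and has accuracy $V_\alpha$. Its *margin* is

$$\Theta=V_\alpha-V^*.$$

A positive margin means that the gate beats every prompt-only router over these actions. In the terms of Anonymous (2027), the prompt's information loss is $\mathbb E\max_jY_j-V^*$. For a prompt-only gate, $-\Theta$ is its gate regret. Each quantity combines $V^*$ with one directly observable mean.

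The variable $X$ may include any upstream state that is held fixed across repeats.

### 2.2 What one or two pools can show

**Proposition 1 (One pool and two pools).**

*(i) Let $r=1$, and let $U$ be an upper confidence bound for $V^*$ with coverage $1-\delta$ under every law. Whenever $X$ is nonatomic, $\Pr(U\ge\mathbb E\max_jY_j)\ge1-\delta$.*

*(ii) With two pools $Y^1,Y^2$, every fixed predictor $f(X)\in[0,1]^J$ satisfies*
$$\big|V^*-\mathbb E\max_jf_j(X)\big|^2\le\mathbb E\langle Y^1-f(X),\,Y^2-f(X)\rangle.$$

*Proof.* For (i), draw $N$ units. Their prompts are distinct, so under their empirical law $V^*$ is the average of $\max_jY_j$. A sample of size $n$ from that law is, marginally, within total variation $n^2/N$ of a fresh sample. Let $N\to\infty$. For (ii), the right side equals $\mathbb E\|\mu(P_X)-f(X)\|_2^2$. The maximum is 1-Lipschitz, so Jensen's inequality applies. □

Both arguments are standard in distribution-free inference (Barber, 2020; Lee et al., 2023). One pool cannot certify any information loss. Two pools suffice when an accurate predictor can be learned. Table 1 shows the ambiguity that remains when it cannot.

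**Table 1:** Equal two-pool outcome laws, opposite margins. Exactly one of two actions succeeds on each pool, and $p$ is the first action's success probability given the prompt. Both constructed laws have $\mathbb Ep=1/2$ and $\mathbb Ep^2=5/16$. The gate has accuracy $11/16$.

| Law | Values of $p$ | Weights | $V^*$ | Margin |
|---|---|---|---|---|
| A | 1/4, 3/4 | 1/2, 1/2 | 3/4 | −1/16 |
| B | 0, 1/2, 1 | 1/8, 3/4, 1/8 | 5/8 | +1/16 |

## 3 What Repeated Pools Resolve

Throughout, $c$ and $C$ denote positive universal constants whose values may change. For $\lambda\in[1,\infty]$, put

$$\ell=\log(eJr),\qquad \rho(\lambda)=\min\left\{\frac1{\sqrt r},\ \frac{J^{1/4}}{\sqrt{r\min\{r,\lambda\}}}\right\}.$$

### 3.1 How much of the winner's curse can be removed?

Consider real functions $\widehat F$ of $r$ outcome vectors. The least worst-case bias at range $e^\lambda$ is

$$b(\lambda)=\inf_{|\widehat F|\le e^\lambda}\ \sup_P\ \big|\mathbb E_{P^{\otimes r}}\widehat F-F(P)\big|.$$

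The supremum covers all laws on $\{0,1\}^J$. The case $\lambda=\infty$ includes every jackknife, bootstrap and cross-fitted correction. The sample maximum lies in $[0,1]$, and Hoeffding's lemma bounds its bias by $\sqrt{\log(2J)/(2r)}$.

**Theorem 2 (Least bias of a maximum).** *For all $J\ge2$, $r\ge1$ and $\lambda\in[1,\infty]$,*

$$c\,\ell^{-2}\rho(\lambda)\le b(\lambda)\le C\,\ell^{5/2}\rho(\lambda).$$

*If $J\ge Cr^5$, then $b(\infty)\ge c\min\{1,\sqrt{\log J/r}\}$. In that range the sample maximum is optimal up to a constant factor.*

Up to powers of $\log(J/\varepsilon)$, the number of pools needed for bias $\varepsilon$ is therefore $\min\{J^{1/4}/\varepsilon,\varepsilon^{-2}\}$. The benefit of correction ends near $J=r^2$.

**Where the fourth root comes from.** With $m$ pools, the sample maximum would have error about $m^{-1/2}$. A maximum is an average of OR functions, and OR has approximate degree of order $\sqrt J$. This gives a Fourier expansion of total weight about $e^{\sqrt J}$. Each Fourier term for $m$ pools can be estimated with bias $e^{-u}$ from about $\sqrt{mu}$ pools. Taking $u\approx\sqrt J$ gives $r\approx J^{1/4}\sqrt m$. Appendix A makes this precise, and Appendix B proves the lower bounds.

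**Dependence within a pool matters.** Suppose the actions were known to be independent. By standard approximation of the sign function (Eremenko & Yuditskii, 2007), some polynomial $s_t:[0,1]\to[0,1]$ of degree at most $r$ is within $1/(Jr)$ of $\mathbf 1\{x\le t\}$ whenever $|x-t|\ge C\ell/r$. Then $1-\int_0^1\prod_js_t(\mu_j)\,dt$ is within $C\ell/r$ of $F$. Independence gives it an unbiased estimator. The factor $J^{1/4}$ in $b(\infty)$ is thus the cost of allowing unknown dependence between actions.

### 3.2 From bias to a certificate

Averaging over prompts removes noise and leaves bias. More prompts help because they permit an estimator with a larger range.

**Theorem 3 (Minimax resolution of the audit).** *Let $n\ge3$ and $\rho_n=\rho(\log n)$.*

*(i) There are estimators of $V^*$ and $\Theta$ such that, under every law, with probability at least $1-\delta$ both errors are at most*
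$$C\big(\ell^{5/2}\rho_n+n^{-1/2}\big)\sqrt{\log(4/\delta)}.$$

*(ii) Let prompts lie in $[0,1]$, let $W$ name an action, and let the gate follow $W$. Put $\varepsilon=c(\ell^{-2}\rho_n+n^{-1/2})$. Every estimator of $V^*$ errs by at least $\varepsilon$ with probability at least $1/3$ under some law. Every level-$1/4$ test of $\Theta\le0$ has power below $2/3$ under some law with $\Theta\ge\varepsilon$.*

*If $J\ge Cr^5$, part (ii) also holds with $\varepsilon=c\min\{1,\sqrt{\log J/r}\}$, for every $n$.*

Part (i) supplies a release rule: accept the gate when its estimated margin exceeds the displayed radius. Part (ii) allows any use of the prompts. It also covers adaptive designs with at most $r$ pools on each of the $n$ prompts, since the full data can simulate them.

**Table 2:** Three regimes. Powers of $\ell$ and the term $n^{-1/2}$ are omitted.

| Regime | Resolution | What limits the audit |
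|---|---|---|
| $\min\{r,\log n\}\le\sqrt J$ | $r^{-1/2}$ | Too many actions for correction to help |
| $\sqrt J\le\log n\le r$ | $J^{1/4}/\sqrt{r\log n}$ | Noise introduced by correction |
| $\sqrt J\le r\le\log n$ | $J^{1/4}/r$ | Populations with identical $r$-pool outcome laws |

## 4 Discussion and Conclusion

Repeated pools allow a gate to be compared with all prompt-only routers without fitting any of them. They also separate the prompt's information loss from gate regret. Both tasks have a worst-case floor that no number of prompts removes. With polynomially many prompts, a margin $\varepsilon$ needs about $\varepsilon^{-2}$ pools on some prompts. With unlimited prompts, the requirement falls to about $\min\{J^{1/4}/\varepsilon,\varepsilon^{-2}\}$.

These conclusions have limits. The rates are worst-case, and Proposition 1(ii) can do much better when success is predictable from the prompt. Repeats must hold fixed everything the control may see, so they add nothing for a record that already determines correctness. Our estimator is not computationally efficient, and its constants are not tuned for small studies. The exact logarithmic factors remain open in general.

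---

**Guide to the appendix.** Appendix A proves the upper bound in Theorem 2, and Appendix B proves its lower bounds. Appendix C deduces Theorem 3. We write $h=\log(eJ)$, and $T_k$ denotes the Chebyshev polynomial of degree $k$. For a signed measure, $\|\cdot\|$ is its total absolute mass.

## A Building the Estimator

### A.1 A Fourier expansion of the maximum

**Lemma 4.** *For every integer $m\ge h$ there are finitely many $\xi\in\mathbb R^J$ and weights $w_\xi\in\mathbb C$ such that, for all $P$,*

$$\Big|F(P)-\sum_\xi w_\xi\exp\big(-m\,\mathbb E_P[1-e^{\mathrm i\langle\xi,Y\rangle}]\big)\Big|\le C\sqrt{h/m},\qquad \log\sum_\xi|w_\xi|\le C\sqrt J\log^2(eJm).$$

*Proof.* Let $N$ be the sum of a Poisson($m$) number of independent draws from $P$. The exponential in the statement equals $\mathbb Ee^{\mathrm i\langle\xi,N\rangle}$.

Each $N_j$ is Poisson($m\mu_j$), so $\mathbb Ee^{t(N_j-m\mu_j)}\le e^{mt^2}$ for $|t|\le1$. Taking $t=\pm\sqrt{h/m}$ gives
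$$\mathbb E\max_j|N_j/m-\mu_j|\le2\sqrt{h/m}.$$
Let $\bar N$ be $N$ reduced coordinatewise modulo $4m$. Taking $t=1$ gives $\Pr(\bar N\ne N)\le Je^{-2m}\le1/m$.

Put $D=\lceil\sqrt J\log(2m)\rceil$. For $x\in\{0,1\}^J$ with Hamming weight $|x|$, define
$$q(x)=1-T_D\Big(\frac{J+1-2|x|}{J-1}\Big)\Big/\,T_D\Big(\frac{J+1}{J-1}\Big).$$
The denominator is at least $\frac12e^{2D/\sqrt J}$, so $q$ is within $1/m$ of OR. Hence
$$g(N)=\frac1m\sum_{t=1}^mq\big(\mathbf 1\{\bar N_1\ge t\},\dots,\mathbf 1\{\bar N_J\ge t\}\big)$$
is within $1/m$ of $\min\{1,\max_j\bar N_j/m\}$. It follows that $|\mathbb Eg(N)-F(P)|\le C\sqrt{h/m}$.

The multilinear expansion of $q$ has degree at most $D$. By Möbius inversion, a monomial in $s$ variables has coefficient at most $2^{s+1}$ in absolute value. After substitution, that monomial is a function on $(\mathbb Z/4m\mathbb Z)^s$ bounded by one. Its Fourier coefficients therefore have absolute sum at most $(4m)^s$. Thus $g(N)=\sum_\xi w_\xi e^{\mathrm i\langle\xi,N\rangle}$ with $\sum_\xi|w_\xi|\le2(1+8mJ)^D$. □

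### A.2 Extrapolating one characteristic function

The next bound is due to Vinayak et al. (2019). We include a short proof.

**Lemma 5.** *For integers $0\le k\le s$ with $s\ge1$, the function $Q\mapsto T_k(1-2Q)$ has an unbiased estimator from $s$ Bernoulli($Q$) trials that is bounded by $(s+1)e^{k^2/s}$.*

*Proof.* Let $\beta_j$ be the estimate after $j$ successes. Put $w=Q/(1-Q)$ and $v^2=-w$. Unbiasedness is the polynomial identity
$$\sum_j\beta_j\binom sjw^j=\tfrac12\big[(1+v)^{s+k}(1-v)^{s-k}+(1-v)^{s+k}(1+v)^{s-k}\big],$$
which defines the $\beta_j$. On the circle $|w|=\omega$ we have $|1\pm v|^2=(1+\omega)(1\pm\tau)$ for some $\tau\in[-1,1]$. The product $(1+\tau)^{(s+k)/2}(1-\tau)^{(s-k)/2}$ is largest at $\tau=k/s$, where it is at most $e^{k^2/s}$. Cauchy's estimate gives
$$|\beta_j|\binom sj\frac{\omega^j}{(1+\omega)^s}\le e^{k^2/s}.$$
For $0<j<s$, take $\omega=j/(s-j)$. The factor multiplying $|\beta_j|$ is then a binomial probability at its mode, so it is at least $1/(s+1)$. Finally, $|\beta_0|=|\beta_s|=1$. □

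The following lemma does not depend on the number of actions.

**Lemma 6 (Dimension-free extrapolation).** *Let $m\ge2$ and $K=2\lceil\frac12\log_2m\rceil+3$. Let $1\le k\le s\le m$ be integers with $Ks\le r$, and put $\eta=20m\,e^{-k^2/(7m)}$. For every real function $\theta(Y)$ there is a complex function $U$ of $r$ pools such that, for all $P$,*

$$\big|\mathbb EU-\exp\big(-m\,\mathbb E_P[1-e^{\mathrm i\theta}]\big)\big|\le(1+\eta)^K-1,\qquad |U|\le\big(2(s+1)^2e^{k^2/s}\big)^K.$$

*Proof.* **Separate the scales.** Put $I=\lceil\frac12\log_2m\rceil$ and $\delta_j=2^{-j}$. Consider the $K$ numbers
$$\delta_j^2/4\pm\mathrm i\delta_j\quad(0\le j<I),\qquad\pm\mathrm i\delta_I,\qquad 2.$$
Every $1-e^{\mathrm i\theta}$ is a combination of them with weights in $[0,1]$. If $\delta_j/2<|\sin\theta|\le\delta_j$ with $j<I$, match the imaginary part using scale $j$ with weight $|\sin\theta|/\delta_j$. This uses real part $\delta_j|\sin\theta|/4\le\frac12\sin^2\theta\le1-\cos\theta$. If $|\sin\theta|\le\delta_I$, use $\pm\mathrm i\delta_I$ instead. In both cases the remainder is real and lies in $[0,2]$.

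The target is therefore a product of $K$ factors $e^{-\zeta Q}$. Here $\zeta$ is $m$ times a listed number, and $Q\in[0,1]$ is the mean of its weight under $P$. Each factor has modulus at most one.

**Approximate each factor.** Write $\zeta=A+\mathrm iB$ and $\sin\varphi=a+\mathrm ia'$, where $|\mathrm{Im}\,\varphi|=y\le1$. Then $|a|\le\cosh y$, $|a'|\le\sinh y$, and
$$-\mathrm{Re}(\zeta\sin^2\varphi)=-Aa^2+Aa'^2+2Baa'.$$
If $A>0$, this is at most $(A+B^2/A)a'^2\le5ma'^2$. If $A=0$, then $|B|\le\sqrt m$, and it is at most $a^2+ma'^2$. In both cases
$$|e^{-\zeta\sin^2\varphi}|\le e^{1+7my^2}.$$

With $Q=\sin^2\varphi$, the cosine series of this function reads $e^{-\zeta Q}=\sum_{j\ge0}\gamma_jT_j(1-2Q)$. We have $|\gamma_j|\le2$, and shifting the contour gives $|\gamma_j|\le2e^{1+7my^2-2jy}$. Taking $y=k/(7m)$,
$$\sum_{j>k}|\gamma_j|\le\frac ey\,e^{-k^2/(7m)}\le\eta.$$

**Estimate the product.** Give each factor its own $s$ pools. Tossing a coin with the observed weight turns each pool into a Bernoulli($Q$) trial. Lemma 5 then gives an unbiased estimator of the series truncated at degree $k$, bounded by $2(s+1)^2e^{k^2/s}$. Multiply the $K$ independent estimators and average over the auxiliary coins. □

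### A.3 Proof of the upper bound in Theorem 2

Put $\lambda'=\min\{\lambda,r\}$ and $u=C_1\sqrt J\ell^2$. Choose $C_1$ so that, whenever $h\le m\le r^2$, both $\sum_\xi|w_\xi|$ and $40Km^2$ are at most $e^u$. Let $C_2$ be a large constant.

If $\lambda'<C_2\ell^2u$, then $\rho(\lambda)\ge c\,\ell^{-2}r^{-1/2}$. The sample maximum has bias at most $\sqrt{\ell/r}\le C\ell^{5/2}\rho(\lambda)$.

Otherwise set
$$m=\Big\lfloor\frac{r\lambda'}{C_2\ell^2u}\Big\rfloor,\qquad k=\lceil\sqrt{14mu}\,\rceil,\qquad s=\lfloor r/K\rfloor.$$
Then $h\le r\le m\le r^2$, $K\le6\ell$ and $s\ge r/(12\ell)$. Also $k^2\le56r\lambda'/(C_2\ell^2)$, so $k\le s$ for large $C_2$.

Apply Lemma 6 to each $\theta=\langle\xi,Y\rangle$, and let $\widehat F=\mathrm{Re}\sum_\xi w_\xi U_\xi$. For large $C_2$,
$$\log\sup|\widehat F|\le u+K\log\big(2(s+1)^2\big)+\frac{Kk^2}s\le u+C\ell^2+\frac{4032\lambda'}{C_2}\le\lambda.$$
Since $\eta\le20me^{-2u}$, extrapolation adds bias at most $e^u\cdot2K\eta\le1/m$. By Lemma 4, the total bias is at most
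$$C\sqrt{h/m}\le C\ell^{5/2}\frac{J^{1/4}}{\sqrt{r\lambda'}}.$$
The last fraction equals $\rho(\lambda)$, because $\lambda'\ge\sqrt J$ in this case. □

## B Building Indistinguishable Populations

All priors and signed measures on laws $P$ are finitely supported. For such a measure $\Lambda$, write $\Lambda^{(r)}=\int P^{\otimes r}\,d\Lambda(P)$.

**Proposition 7 (Hard pairs).** *For every $\lambda\in[1,\infty]$ there are priors $\pi_0,\pi_1$ with*

$$g:=\int F\,d(\pi_1-\pi_0)\ge c\,\ell^{-2}\rho(\lambda),\qquad\|\pi_1^{(r)}-\pi_0^{(r)}\|\le\tfrac12ge^{-\lambda}.$$

*If $J\ge Cr^5$, there are priors with $\pi_1^{(r)}=\pi_0^{(r)}$ and $g\ge c\min\{1,\sqrt{\log J/r}\}$.*

This implies both lower bounds in Theorem 2. An estimator bounded by $e^\lambda$ has expectations within $g/2$ of each other under the two priors. Its worst-case bias is therefore at least $g/4$.

### B.1 Amplify closeness while preserving the gap

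Let $d=d(M)$ be the least degree of a real polynomial within $1/3$ of OR on $\{0,1\}^M$. Nisan & Szegedy (1994) prove that $d\ge c_0\sqrt M$ for a universal $c_0>0$. By linear programming duality, there is $\psi:\{0,1\}^M\to\mathbb R$ that is orthogonal to all polynomials of degree below $d$ and satisfies
$$\sum_x|\psi(x)|=1,\qquad\psi(0)>1/3.$$

**Lemma 8 (Composition).** *Let $2MB\le J$. Let $\nu_0,\nu_1$ be priors on laws for a block of $B$ actions, with*
$$\nu_0(F>\tfrac12)\le\frac1{4M},\qquad\nu_1(F\ge\tfrac12+\varepsilon)\ge\frac34,\qquad z:=\frac{eM}d\|\nu_1^{(r)}-\nu_0^{(r)}\|\le\frac12.$$
*Then some signed measure $\Lambda$ on laws for $J$ actions has total mass zero and*
$$\|\Lambda\|\le1,\qquad\int F\,d\Lambda\ge\frac\varepsilon{144},\qquad\|\Lambda^{(r)}\|\le4z^{2d}.$$

*Proof.* For $x,x'\in\{0,1\}^M$, let $\pi_{x,x'}$ be the following prior. Draw the laws of $2M$ blocks independently, from $\nu_0$ or $\nu_1$ according to the bits of $(x,x')$, and take their product. Any remaining actions always fail. Define
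$$\Lambda=-\sum_{x,x'}\psi(x)\psi(x')\,\pi_{x,x'}.$$
It has mass zero and norm at most one.

Put $G_i(t)=\nu_i(F\le t)$ and $S(t)=\sum_x\psi(x)G_0(t)^{M-|x|}G_1(t)^{|x|}$. Then $\Lambda(F\le t)=-S(t)^2$, so
$$\int F\,d\Lambda=\int_0^1S(t)^2\,dt.$$
Using two copies of $\psi$ thus prevents cancellation between thresholds. For $t\in[\frac12,\frac12+\varepsilon)$ we have $G_0(t)^M\ge3/4$ and $G_1(t)\le1/4$. Hence $S(t)\ge\frac34\psi(0)-\frac14(1-\psi(0))>1/12$, which proves the gap.

Now write $\nu_1^{(r)}=\nu_0^{(r)}+\Delta$ and expand $\sum_x\psi(x)\bigotimes_i\nu_{x_i}^{(r)}$. The term with $\Delta$ in the positions of a set $A$ has coefficient $\sum_x\psi(x)\prod_{i\in A}x_i$. This coefficient vanishes if $|A|<d$ and is always at most one in absolute value. The norm of the expansion is therefore at most
$$\sum_{s\ge d}\binom Ms\|\Delta\|^s\le\sum_{s\ge d}z^s\le2z^d.$$
Up to sign and the unused actions, $\Lambda^{(r)}$ is its tensor square. □

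### B.2 Turn closeness into equality

**Lemma 9 (Exact matching).** *For every $\Lambda$ there is $\Lambda'$ with $\Lambda'^{(r)}=\Lambda^{(r)}$ and $\|\Lambda'\|\le(2e)^r\|\Lambda^{(r)}\|$.*

*Proof.* The measure $\Lambda^{(r)}$ is invariant under permutations of the pools. It is therefore a combination of symmetrized point masses with total absolute weight $\|\Lambda^{(r)}\|$. By inclusion–exclusion, the symmetrized point mass at $(y_1,\dots,y_r)$ equals
$$\frac1{r!}\sum_{\varnothing\ne A\subseteq[r]}(-1)^{r-|A|}|A|^r\,P_A^{\otimes r},\qquad P_A=\frac1{|A|}\sum_{i\in A}\delta_{y_i}.$$
This is the classical polarization identity. Its coefficients have absolute sum at most $2^rr^r/r!\le(2e)^r$. □

This is the only step that needs laws with dependent actions.

### B.3 Hide a small advantage in one action

**Lemma 10.** *For every integer $k\ge h$ there are priors $\nu_0,\nu_1$ on a Bernoulli mean $\mu$ such that*
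$$\nu_0(\mu>\tfrac12)\le\frac1{8J},\qquad\nu_1(\mu=\tfrac12+\varepsilon)\ge\frac34,\qquad\|\nu_1^{(r)}-\nu_0^{(r)}\|\le e^{-k},$$
*where $\varepsilon=c\big/\big(h\sqrt{k\max\{k,r\}}\big)$.*

*Proof.* **A growth bound.** Let $p$ be a real polynomial of degree at most $k$, with $|p|\le1$ on $[-1,0]$ and $|p|\le J$ on $[0,1]$. The trigonometric polynomial $p(\sin\varphi)$ has modulus at most $Je^{k|\mathrm{Im}\,\varphi|}$. Since $|\arcsin w|\le2|w|$ on the unit disk, $|p(w)|\le Je^{2k|w|}$ there.

Put $a=h/(2k)$. The function $p(-a\sin^2\varphi)$ is bounded by one on the real line. For $|\mathrm{Im}\,\varphi|\le1/2$ we have $|\sin\varphi|^2\le2$, so it is bounded by $e^{3h}$ on that strip. The three-lines theorem improves this to $e^{6h|\mathrm{Im}\,\varphi|}$.

Every $w$ with $|w|\le a/(16h^2)$ equals $-a\sin^2\varphi$ for some $|\varphi|\le1/(2h)$. Thus $|p|\le e^3$ on that disk. The Schwarz lemma gives
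$$|p(x_0)-p(0)|\le\tfrac18,\qquad x_0=\frac c{hk}.$$

**Duality.** On polynomials of degree at most $k$, consider the functionals $\pm p(x)$ for $x\in[-1,0]$ and $\pm p(x)/J$ for $x\in[0,1]$. Their convex hull is compact. By the growth bound and separation, it contains $p\mapsto8(p(x_0)-p(0))$. Hence some finitely supported signed measure $\kappa$ satisfies
$$p(x_0)-p(0)=\int p\,d\kappa,\qquad\|\kappa\|\le\frac18,\qquad|\kappa|\big((0,1]\big)\le\frac1{8J}.$$
The positive measures $\delta_0+\kappa^+$ and $\delta_{x_0}+\kappa^-$ have equal moments through degree $k$. Their common mass lies in $[1,17/16]$. Normalize them and apply the map
$$x\mapsto\tfrac12+\sigma x,\qquad\sigma=\tfrac1{10}\sqrt{\min\{k,r\}/r}.$$
This gives $\nu_0$ and $\nu_1$ with the first two properties and $\varepsilon=\sigma x_0$.

**Closeness.** Encode the $r$ outcomes as signs $\chi_i$. Their density relative to fair signs is $\prod_i(1+2\sigma x\chi_i)$. Cauchy–Schwarz, Parseval and moment matching give
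$$\|\nu_1^{(r)}-\nu_0^{(r)}\|^2\le4\sum_{s>k}\binom rs(2\sigma)^{2s}\le4\sum_{s>k}e^{-2s}\le e^{-2k}.\qquad\square$$

### B.4 Proof of Proposition 7

A signed measure of mass zero and norm at most two is a difference of two priors. To see this, add the same mass to its positive and negative parts.

**The general bound.** Put $\lambda'=\min\{\lambda,r\}$, $B=1$, $M=\lfloor J/2\rfloor$ and
$$k=\big\lceil C_3(\ell+\lambda'/\sqrt J)\big\rceil,$$
where $C_3$ is large. The priors of Lemma 10 satisfy the conditions of Lemma 8, with $z\le e^{h-k}\le e^{-k/2}$. We have $k\le3C_3\ell\max\{1,\lambda'/\sqrt J\}$ and $\max\{k,r\}\le3C_3\ell r$. Therefore
$$\varepsilon\ge\frac{c\,\rho(\lambda)}{C_3\ell^2}\ge\frac{c\,e^{-3\ell}}{C_3}.$$
Also $kd\ge C_3\ell+cC_3\lambda'$. For large $C_3$, it follows that
$$\|\Lambda^{(r)}\|\le4e^{-kd}\le10^{-3}\varepsilon e^{-2\lambda'}.\tag{S}$$

If $\lambda<r$, take $\pi_1-\pi_0=\Lambda$. Then $g\ge\varepsilon/144$, and (S) gives the required closeness.

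If $\lambda\ge r$, Lemma 9 and (S) give $\|\Lambda'\|\le10^{-3}\varepsilon$. The measure $\Lambda-\Lambda'$ induces the zero measure on $r$ pools, so it also has mass zero. Take $\pi_1-\pi_0=\Lambda-\Lambda'$. The two $r$-pool laws coincide, and $g\ge\varepsilon/200$.

**Large families.** Suppose $J\ge C_4r^5$ with $C_4$ large. Take $M=\lceil(r/c_0)^2\rceil$ and $B=\lfloor J/(2M)\rfloor$. Then $d\ge r$, $eM/d\le Cr$, $B\ge cC_4r^3$ and $B\ge\sqrt J$. Put
$$\varepsilon^2=\min\Big\{\frac14,\ \frac{\log B}{12r}\Big\}.$$
Under $\nu_0$ a block consists of independent fair coins. Under $\nu_1$ one uniformly chosen coin has mean $\frac12+\varepsilon$ instead. The chi-square divergence between the $r$-pool laws is
$$\frac{(1+4\varepsilon^2)^r-1}B\le B^{-2/3}.$$
Thus $z\le CrB^{-1/3}\le CC_4^{-1/3}$. Since $\varepsilon\ge1/(2\sqrt r)$, a large $C_4$ ensures $4z^{2d}\le10^{-3}\varepsilon e^{-2r}$. Lemmas 8 and 9 again give equal $r$-pool laws, with
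$$g\ge\varepsilon/200\ge c\min\{1,\sqrt{\log J/r}\}.\qquad\square$$

## C Proof of Theorem 3

**Upper bound.** Suppose first that $n\ge(er)^4$. Average the estimator of Appendix A, with $\lambda=\frac14\log n$, over the prompts. Its bias is at most $C\ell^{5/2}\rho_n$. By Hoeffding's inequality, with probability $1-\delta/2$ its random error is at most $n^{-1/4}\sqrt{2\log(4/\delta)}$. Here $n^{-1/4}\le1/r\le\rho_n$.

If $n<(er)^4$, then $\rho_n\ge(4\ell r)^{-1/2}$. Average the sample maxima instead. The bias is at most $2\ell\rho_n$, and the random error is at most $\sqrt{\log(4/\delta)/(2n)}$ with the same probability.

In both cases, estimate $V_\alpha$ from the first pool of each prompt and apply Hoeffding's inequality once more.

**A gate between the two controls.** Take the priors of Proposition 7 with $\lambda=\log n$, or its large-family pair. Put $v_i=\int F\,d\pi_i$, so that $v_1-v_0=g$. On each pool, let $W$ name the first action with the highest outcome with probability $\gamma$. Otherwise let it name the first action with the lowest outcome. The record $W$ is generated from $Y$ alone. Hence the two laws of the pool data from $n$ prompts are within total variation $ng/(4n)\le1/4$.

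Let $a_i(\gamma)$ be the gate's accuracy under $\pi_i$. Then $|a_1-a_0|\le g/12$, $a_1(1)\ge v_1$ and $a_0(0)\le v_0$. We can therefore choose $\gamma$ with $a_1(\gamma)=v_0+g/2$. The margin is $-g/2$ under $\pi_1$ and at least $5g/12$ under $\pi_0$.

**The sampling term.** Use two prompt types. On the first, only action 1 succeeds. On the second, exactly one of actions 1 and 2 succeeds, chosen fairly on each pool. Give the first type weight $\frac12\pm\frac1{20\sqrt n}$, and take $\gamma=3/4$. Then $g=1/(20\sqrt n)$ and the margins are $\mp g/2$. Pinsker's inequality bounds the total variation by $1/4$, even if the types are revealed.

**Making prompts uninformative.** For any of these pairs, let $X$ be uniform on $[0,1]$. Divide the interval into $N$ equal cells, and assign each cell an independent law from $\pi_i$. As $N\to\infty$, the values $V^*$ and $V_\alpha$ converge in probability to $v_i$ and $a_i$. The sampled prompts fall in distinct cells with probability tending to one. On that event their laws are i.i.d. from $\pi_i$ and independent of the prompts.

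The two averaged experiments are thus within total variation $1/4+o(1)$. A level-$1/4$ test has average power at most $1/2+o(1)$ against laws with margin at least $g/4$. Likewise, the two average probabilities that an estimator misses $V^*$ by at least $g/4$ sum to at least $3/4-o(1)$. Taking $N$ large and using the pair with the larger gap proves part (ii). The large-family pair gives the final claim. □
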